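\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Hhat{\widehat{H}}

\begin{document}

\title{How Many Votes Must Be Public?\\ Distributed Hypothesis Testing with\\ Unequal Agents and Majority Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $N$ agents tests a binary hypothesis by voting in sequence under majority rule. Their private signals are conditionally independent, with known but unequal distributions. Rhim and Goyal found numerically that such a team can gain from seeing earlier votes. We determine how large the gain can be and how much must be visible to obtain it. Performance is measured by the logarithm of the reciprocal error probability, and losses are taken relative to fully public voting, in the worst case over signal distributions. Secret voting loses a factor $\Theta(\log N)$. If the order is prescribed and each agent sees the last $k$ votes, the loss is $\Theta(1+(\log N)/(k+1))$. In a prescribed order, showing each agent one earlier vote of the designer's choice still loses $\Theta(\log N)$, whereas showing two loses only a constant factor. If the designer may choose the order, seeing the immediate predecessor is enough for a constant factor. All the unbounded losses occur for one Gaussian team, whose signal-to-noise ratios range from $1$ to $N$.
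\end{abstract}

\section{Introduction}

A review panel must accept or reject a proposal. Dana has worked on the subject for twenty years, Elif knows a neighboring field, and the other members have only skimmed the file. The rules give each member one vote. If the ballots are secret, Dana's judgment counts no more than anyone else's.

A roll call offers a way around the rules. A member who speaks after Dana can repeat her vote and so double its weight. If everyone remembers every vote, much more elaborate cooperation is possible. In a large panel, however, a member may follow only a few of her colleagues, and the speaking order may be fixed by custom.

We ask how much of the value of public voting survives these restrictions. The \emph{exponent} of a team is the logarithm of the reciprocal of its error probability. The \emph{loss} of a pattern of visibility is the largest factor, over all signal distributions, by which it reduces the exponent of fully public voting. Table~\ref{tab:main} gives the losses for cooperating agents with conditionally independent signals under majority rule. Two well-chosen votes are as good as the whole history, up to a constant factor. To obtain the same guarantee from the most recent votes, an agent needs to see on the order of $\log N$ of them.

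\begin{table}[h]
\caption{Worst-case loss relative to fully public voting}
\label{tab:main}
\centering
\begin{tabular}{lcc}
\hline
Each agent sees & Prescribed order & Chosen order\\
\hline
no votes & $\Theta(\log N)$ & $\Theta(\log N)$\\
the last $k\ge1$ votes & $\Theta(1+(\log N)/k)$ & $\Theta(1)$\\
one chosen vote & $\Theta(\log N)$ & $\Theta(1)$\\
two chosen votes & $\Theta(1)$ & $\Theta(1)$\\
\hline
\end{tabular}
\end{table}

\subsection{Relations to Earlier Work}

The model is that of Rhim and Goyal~\cite{RG}. For identically distributed signals they showed, under assumptions supported by numerical experiments, that public votes are useless. Dekel and Piccione~\cite{DP} had obtained related results about equilibria. For unequal agents, Rhim and Goyal proved that public votes are useless under unanimity, and computed examples with three and four agents in which they help under other rules. They did not bound the gain, and they treated incomplete observation only for identical agents. These are the two gaps addressed here.

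When the fusion rule is free, it is optimal to weight the votes~\cite{NP,CV}, and for identical sensors sequential feedback does not improve the error exponent~\cite{Tay}. The large gains in our setting arise because public votes can supply the weights that majority rule lacks.

Limited observation has been studied extensively when the last agent decides for the team~\cite{Cover,TTW,DOT}. With identical signals, the error of a tandem decays subexponentially~\cite{TTW}. If likelihood ratios are also bounded, learning in probability is possible when agents see two predecessors and impossible when they see one~\cite{DOT}. Those impossibility results do not apply here, since a vote stays in the count after every agent has lost sight of it. Our lower bounds must control the visible votes and the count together.

We borrow several tools. Lemma~\ref{lem:bench} is the Bhattacharyya bound~\cite{Kailath}. Lemma~\ref{lem:score} bounds likelihood ratios by contamination, in the spirit of~\cite{Huber}. The argument of Lemma~\ref{lem:merge} follows lower bounds for deterministic approximate counting~\cite{Ajtai,Wang}, particularly the potential method of~\cite{Wang}. Grouping weights by powers of two, carry-save addition, and cutting a tree into clusters with small boundaries~\cite{Fred} are standard.

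\subsection{Outline}

Section~\ref{sec:problem} states the model and two preliminary bounds. Section~\ref{sec:recent} treats agents who see the most recent votes. Section~\ref{sec:selected} lets the designer select the visible votes or the order. Section~\ref{sec:conclusion} discusses the results and their limitations.

\section{Problem Statement}
\label{sec:problem}

The hypothesis is $H\in\{0,1\}$, and $\P_h$ and $\E_h$ denote probability and expectation given $H=h$. Agent $n$ observes a real private signal $Y_n$. The signals are independent given $H$. Each has two known densities, which are not mutually singular and have a nondecreasing likelihood ratio.

The agents cast binary votes one at a time. Under the $L$-out-of-$N$ rule, the team decision $\Hhat$ is $1$ if at least $L$ votes are $1$. Unless stated otherwise, $N\ge3$ is odd and $L=(N+1)/2$.

Each agent sees a set of earlier votes that is fixed in advance. In a \emph{threshold strategy}, as in~\cite{RG}, she votes $1$ when $Y_n$ exceeds a threshold that depends on the votes she sees. We allow the thresholds $\pm\infty$, which are limits of finite ones. An agent can therefore ignore her signal and vote any function of the votes she sees. All our constructions are threshold strategies. All our impossibility results hold for arbitrary decision rules. Their proofs treat deterministic rules, and randomized rules follow by conditioning on the randomness.

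Let
\[
P_E=\P_0\{\Hhat=1\}+\P_1\{\Hhat=0\}.
\]
For fixed positive priors and costs, the Bayes risk is within constant factors of $P_E$. The \emph{exponent} of a strategy is $-\ln P_E$. Constant votes give exponent $0$. Let $E$ be the supremum of the exponents of threshold strategies with a given kind of visibility, and let $E_{\rm p}$ be the same quantity when all earlier votes are visible. The \emph{loss} is the supremum of $(E_{\rm p}+1)/(E+1)$ over all teams of $N$ agents. Whatever the designer may choose can depend on the signal distributions.

We measure an agent by the information in her best one-bit report. For a test with false alarm probability $a$ and detection probability $b$, put
\[
\rho(a,b)=\sqrt{ab}+\sqrt{(1-a)(1-b)}.
\]
Let $X_n\in\{0,1\}$ be a threshold test of $Y_n$ that minimizes $\rho$, with parameters $a_n\le b_n$. By the Neyman--Pearson lemma, no other one-bit function of $Y_n$ has smaller $\rho$. Define
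\[
B_n=-\ln\rho(a_n,b_n),\qquad B(A)=\sum_{n\in A}B_n,
\]
and let $B$ be the sum over the whole team. We say that a set $A$ \emph{carries} $B(A)$. Throughout, $c$ denotes a positive absolute constant, and powers of two may have negative exponents.

\begin{lemma}
\label{lem:bench}
For every order, strategy and fusion rule, the exponent is at most $2B+\ln2$.
\end{lemma}

\begin{IEEEproof}
Let $P_0,P_1$ be the laws of the vote sequence. Given $H$, the signal $Y_n$ is independent of the earlier votes. Summing out the votes from last to first gives $\sum\sqrt{P_0P_1}\ge e^{-B}$. By the Cauchy--Schwarz inequality,
\[
e^{-2B}\le\sum\min(P_0,P_1)\sum\max(P_0,P_1)\le2P_E.
\]
\end{IEEEproof}

A weighted vote attains this bound up to a constant factor. We need weights that stay moderate even when a test has an extreme likelihood ratio.

\begin{lemma}
\label{lem:score}
If $B_n>0$, there are $m_n\in(0,1)$ and a power of two $w_n\in[B_n/8,\,B_n+3]$ such that
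\[
\E_0e^{w_n(X_n-m_n)}\le e^{-B_n/8},\quad
\E_1e^{-w_n(X_n-m_n)}\le e^{-B_n/8}.
\]
\end{lemma}

\begin{IEEEproof}
Let $g_h$ be the law of $X_n$ under $H=h$, let $g=(g_0+g_1)/2$, and let $\rho=e^{-B_n}$. Choose $\eta\in(0,1/2)$ with $4\eta(1-\eta)=\rho/(1+\rho)$, so that $\eta\ge\rho/8$. Put $g_h'=(1-\eta)g_h+\eta g_{1-h}$. Then $g_0'g_1'=(g_0g_1+\rho g^2)/(1+\rho)$. Since $g_0g_1/g\le\sqrt{g_0g_1}$,
\[
\Bigl(\sum\sqrt{g_0'g_1'}\Bigr)^2\le\sum\frac{g_0'g_1'}{g}
\le\frac{2\rho}{1+\rho}\le\sqrt\rho.
\]
Write $\sqrt{g_1'(x)/g_0'(x)}=e^{\omega(x-m_n)}$ with $\omega>0$ and $0<m_n<1$. Because $g_0(1)\le g_0'(1)$,
\[
\E_0e^{\omega(X_n-m_n)}\le\sum\sqrt{g_0'g_1'}\le e^{-B_n/4},
\]
and the same bound holds for $\E_1e^{-\omega(X_n-m_n)}$. In particular, $\omega\ge B_n/4$. Also $\eta\le g_1'/g_0'\le1/\eta$, so $\omega\le\ln(1/\eta)\le B_n+3$. Take the power of two $w_n\in(\omega/2,\omega]$ and apply Jensen's inequality.
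\end{IEEEproof}

For $Z_A=\sum_{n\in A}w_n(X_n-m_n)$ and $z\ge0$, Markov's inequality now gives
\begin{equation}
\P_0\{Z_A\ge-z\}+\P_1\{Z_A\le z\}\le2e^{z-B(A)/8}.
\label{eq:score}
\end{equation}

We will also use \emph{padding}. Suppose that $M\le(N+1)/2$ agents are active and $1\le j\le M$. If $(N+1)/2-j$ of the others vote $1$ and the rest vote $0$, the active agents decide by the $j$-out-of-$M$ rule. In particular, Agent $n$ can decide alone. This gives exponent at least $B_n$, since $a_n+1-b_n\le\rho(a_n,b_n)$.

\section{Recent Public Signals}
\label{sec:recent}

In this section the order is prescribed and each agent sees the last $k$ votes. We call $k$ the \emph{window}. Secret voting is $k=0$, and fully public voting is $k=N-1$.

\subsection{What a Window Achieves}

The visible votes can hold the low-order digits of a weighted sum. Each overflow is deposited in the vote count, which only the fusion center needs to read. A window of $k$ votes thus supports a range of weights exponential in $k$.

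\begin{theorem}
\label{thm:window}
For every team, every order and every $k\ge0$, some threshold strategy with window $k$ has exponent at least
\[
cB\min\Bigl\{1,\frac{k+1}{\log_2N}\Bigr\}-1.
\]
\end{theorem}

\begin{IEEEproof}
Let $p=\lfloor k/11\rfloor$. Call a set $A$ \emph{usable} if, for all integers $0\le W_n\le2^p$ and $1\le\tau\le\sum_AW_n$, some threshold strategy with window $k$ decides $1$ exactly when $\sum_AW_nX_n\ge\tau$. We first cover the team by at most ten usable sets. If $p=0$, padding shows that two suffice.

Suppose $p\ge1$. Skip the first $ip$ agents, where $0\le i\le5$, and form as many consecutive periods of $6p$ agents as fit. Let $A_j$ consist of the first $p$ agents of period $j$, and let $A=\bigcup_jA_j$. Write $\tau=\sum_j\tau_j$ with integers $0\le\tau_j\le p2^p$. Starting from $s_0=0$, define integers $q_j$ and $0\le s_j<2^p$ by
\begin{equation}
s_{j-1}+\sum_{n\in A_j}W_nX_n-\tau_j=2^pq_j+s_j.
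\label{eq:carry}
\end{equation}
Then $|q_j|\le p$.

In period $j$, the agents of $A_j$ vote $X_n$, and the next $p$ agents vote the binary digits of $s_j$. The last $4p$ agents bring the number of ones in the period to $3p+q_j$. This requires between $0$ and $4p$ ones from them. No agent needs to look back more than $11p$ places.

An odd number of agents lie outside the periods. They cast constant votes, with one more $1$ than $0$. The total number of ones is therefore $(N+1)/2+\sum_jq_j$. Summing~\eqref{eq:carry} shows that $\sum_jq_j\ge0$ exactly when $\sum_AW_nX_n\ge\tau$. Hence $A$ is usable. The six choices of $i$ cover every agent except possibly the last $6p$.

Now take the last $\min(N,6p+1)$ agents and omit the final two. Among those that remain, the agents in positions of one parity form a usable set. Each votes $X_n$, and her successor votes the opposite. The last agent of the team sees these votes and votes the outcome of the test. All others split evenly. Each of the two omitted agents is usable alone, which completes the cover.

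We may assume $B\ge1$, since otherwise the claim is trivial. The agents with $B_n\ge B/(2N)$ carry at least $B/2$. Their weights lie in $[B/(16N),4B]$, which contains at most $\log_2N+7$ powers of two. Group these powers into bands of $p+1$ consecutive values. The agents of some band and some usable set form a set $A$ with
\[
B(A)\ge\frac{B}{20\lceil(\log_2N+7)/(p+1)\rceil}.
\]
After division by the smallest weight, the test $Z_A\ge0$ has integer weights at most $2^p$, so the team can carry it out. Apply~\eqref{eq:score} with $z=0$, and use $p+1\ge(k+1)/11$.
\end{IEEEproof}

\subsection{A Matching Gaussian Example}

Define the \emph{rank} of an agent as her position counted from the end, so the last voter has rank $1$. In the \emph{harmonic team}, the agent of rank $r$ observes $d_rH$ plus standard Gaussian noise, where
\[
d_r^2=N/r.
\]
Thus the agents vote in increasing order of signal-to-noise ratio (SNR).

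For SNR $d^2$, the midpoint test has $\rho^2=1-\P\{|U|\le d/2\}^2$, where $U$ is standard normal. Comparing a square with its inscribed disk gives $\rho^2\le e^{-d^2/8}$. The unquantized signal has Bhattacharyya distance $d^2/8$. Hence $d^2/16\le B_n\le d^2/8$, and
\begin{equation}
\tfrac1{16}N\ln N\le B\le\tfrac18N(1+\ln N).
\label{eq:harmonic}
\end{equation}

We reduce lower bounds for this team to a question about bits. A \emph{binary system} has the given visibility, but each agent receives an input bit $x_r$ in place of her signal and votes deterministically. Let $T(x)$ be the number of $1$ votes. Say that the system is \emph{fooled at cost $\kappa$} if there are inputs $x^0,x^1$ with
\[
T(x^0)\ge T(x^1),\qquad
\sum_{r:\,x_r^h\ne h}\frac1r\le\kappa\quad(h=0,1).
\]
We call the execution on $x^h$ \emph{run $h$}.

\begin{lemma}
\label{lem:reduce}
Suppose that every binary system with a given visibility is fooled at cost $\kappa$. Then, for any $N$ and $L$, every strategy of the harmonic team with that visibility has exponent at most $\frac32(\kappa+1)N$.
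\end{lemma}

\begin{IEEEproof}
Consider the signals $y_r=d_rx_r+z_r$ with $x\in\{0,1\}^N$ and $z\in[0,1)^N$. Different $x$ give disjoint boxes because $d_r\ge1$. Under $H=h$, the density of $y_r$ is at least $e^{-3/2}$ if $x_r=h$. Otherwise it is at least $e^{-3/2-3d_r^2/2}$, since $(d_r+1)^2\le1+3d_r^2$.

For fixed $z$, the strategy is a binary system. Since $T(x^0)\ge T(x^1)$, either $x^0$ leads to decision $1$ or $x^1$ leads to decision $0$. So for every $z$, some box contains an error point whose density under the relevant hypothesis is at least $e^{-3(\kappa+1)N/2}$. Sum over the boxes and integrate over $z$.
\end{IEEEproof}

With window $k$, the future of a binary system depends on its past only through a \emph{state}, the last $k$ votes. There are at most $S=2^k$ states. Almost opposite inputs can lead to the same one.

\begin{lemma}
\label{lem:merge}
From any state, there are input words $\xi^0,\xi^1$ for the next $\ell$ agents that lead to a common state, where $\xi^h$ differs from the constant word $h$ in at most $\sqrt{S\ell}$ places.
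\end{lemma}

\begin{IEEEproof}
Let $\Lambda_t$ be the set of pairs $(i,j)$ of nonnegative integers such that, after $t$ agents, some state is reachable both by a word with at most $i$ ones and by a word with at most $j$ zeros. This set is a union of at most $S$ upper quadrants, so it has at most $S$ minimal points. The set $\Lambda_0$ contains every pair.

If $(i,j)\in\Lambda_t$, appending the same bit to both words shows that $(i+1,j)$ and $(i,j+1)$ lie in $\Lambda_{t+1}$. Thus $\Lambda_{t+1}$ contains every nonminimal point of $\Lambda_t$, and $\Lambda_\ell$ misses at most $S\ell$ pairs. If it misses $(i,i)$, it misses at least $(i+1)^2$ pairs. It therefore contains $(i,i)$ for $i=\lfloor\sqrt{S\ell}\rfloor$.
\end{IEEEproof}

Words that lead to the same state can be exchanged between the runs without affecting later agents. If a block contributes to the count in the correct direction, such an exchange makes it contribute at least one vote in the wrong direction. Eventually these votes outnumber the experts who have yet to speak.

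\begin{theorem}
\label{thm:windowlower}
For any $N$, $L$ and $k\ge0$, every strategy of the harmonic team with window $k$ has exponent at most $(3k+26)N$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:reduce}, it suffices to fool a binary system at cost $2k+16$. We build the runs block by block, keeping them in a common state. Let $r$ be the number of agents remaining. Let the \emph{lead} $D$ be the number of ones cast so far in run $0$ minus the number in run $1$. It starts at $0$. Put $y=r/(D+1)$.

While $y>4S^2$, apply Lemma~\ref{lem:merge} to the next $\ell=\lfloor\sqrt y\rfloor$ agents. Here $\sqrt y/2\le\ell\le r/2$, so each altered input costs at most $2/r$. Let $y'<y$ denote the value of $y$ after the block.

If $\xi^0$ produces at least as many ones as $\xi^1$, give $\xi^h$ to run $h$. The lead does not decrease, and each run pays at most
\[
\frac{2\sqrt{S\ell}}r\le2\sqrt{\frac S\ell}\,\ln\frac r{r-\ell}
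\le4\sqrt S\,y^{-1/4}\ln\frac y{y'}.
\]
Otherwise, give $\xi^{1-h}$ to run $h$. The lead increases by at least one, and each run pays at most
\[
\frac{2\ell}r\le\frac{2y^{-1/2}}{D+1}
\le4y^{-1/2}\ln\frac{D+2}{D+1}
\le4\sqrt S\,y^{-1/4}\ln\frac y{y'}.
\]
In both cases the cost is at most $4\sqrt S\int_{y'}^ys^{-5/4}\,ds$. All blocks except the last therefore cost at most
\[
4\sqrt S\int_{4S^2}^\infty s^{-5/4}\,ds<12
\]
in total. The last block costs at most $2\ell/r\le1$.

Now $r/(D+1)\le4S^2$. If $r>D$, give both runs the same inputs at ranks $r,\ldots,D+1$. This preserves the lead and costs at most $1+\ln(4S^2)$. Give every remaining agent the input $h$ in run $h$, at no cost. There are at most $D$ such agents, so the final lead is nonnegative. The total cost is at most $14+(2k+2)\ln2\le2k+16$.
\end{IEEEproof}

Combining Lemma~\ref{lem:bench}, Theorems~\ref{thm:window} and~\ref{thm:windowlower}, and~\eqref{eq:harmonic}, the least error of the harmonic team under majority rule is
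\[
\exp\bigl(-\Theta(N\min\{k+1,\log N\})\bigr)
\]
for large $N$, uniformly in $k$.

\section{Selected Public Signals}
\label{sec:selected}

Suppose now that the designer selects which earlier votes each agent sees. Many votes can then remain in use at once, so the bound on the number of states is lost.

\subsection{One Vote in a Prescribed Order}

If each agent sees at most one vote, the observations form a forest. Its clusters can play the role of the blocks above.

\begin{theorem}
\label{thm:forest}
For any $N$ and $L$, if each agent of the harmonic team sees at most one earlier vote, every strategy has exponent at most $63N$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:reduce}, it suffices to fool a binary system at cost $41$. The \emph{parent} of an agent is the agent she observes. A parent has larger rank than her children.

We assign inputs in phases $t=1,2,4,\ldots$. At the start of phase $t$, let $F$ be the forest of unassigned agents of rank at least $t$. We maintain two properties: the parent of an assigned agent is assigned, and an assigned agent with an unassigned child in $F$ votes the same way in both runs.

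\emph{Forming clusters.} Give the agent of rank $r$ in $F$ the mass $\mu(r)=\sqrt{t/r}\le1$. Work upward from the leaves. The \emph{residual set} of an agent consists of herself and the descendants reached from her along unmarked agents only. Give her a \emph{primary mark} if this set has mass at least $1$. The residual sets of the primary marks are disjoint, and each connected set without primary marks has mass less than $1$. Next, mark every agent who has two children whose subtrees contain primary marks.

Cut the edges from marked agents to their children, and call the components \emph{clusters}. A marked agent is a leaf of her cluster. A cluster has at most one marked agent, since the lowest common ancestor of two would also be marked. Hence each cluster has mass less than $2$.

\emph{Assigning a cluster.} Treat the clusters from the roots downward. The vote observed by the root of the current cluster, if there is one, agrees in the two runs. Start from the constant words $\xi^0=0$ and $\xi^1=1$ on the cluster. If the cluster has a marked agent $v$, we make her two votes agree by changing at most one input on the path from the root to $v$.

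To do so, let $v'$ be the last agent on this path whose vote depends on her input for some observed value. If there is none, the votes of $v$ already agree. Otherwise the vote of $v$ is a function of the vote of $v'$. Suppose the two votes of $v'$ differ. If she observes the same value in both runs, or observes nothing, her input matters in both. If she observes different values, her input matters in at least one run. In either case, one change makes her votes agree.

If $\xi^0$ produces at least as many ones in the cluster as $\xi^1$, give $\xi^h$ to run $h$. Otherwise exchange the words, which increases the lead by at least one. Both maintained properties are preserved.

Stop as soon as $F$ is exhausted. If $2t$ exchanges occur in phase $t$ before that happens, go on to phase $2t$. Let $t^*$ be the final phase. Every agent of rank at least $t^*$ is now assigned, and the earlier phases have produced a lead of at least $2(t^*-1)$.

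Give every agent of rank below $t^*$ the input $h$ in run $h$, overwriting any earlier assignment. This does not affect the agents of larger rank. It lowers the lead by at most $2(t^*-1)$, so $T(x^0)\ge T(x^1)$.

\emph{Bounding the cost.} Only ranks $r\ge t^*$ incur a cost. For these ranks, $1/r\le\mu(r)/\sqrt{tt^*}$ in phase $t$. The at most $2t$ exchanged clusters of that phase thus cost at most $4\sqrt{t/t^*}$.

Put $\psi(r)=1/\max(r,t^*)$, and identify agents with their ranks. The change made for a marked agent $v$ costs at most $\psi(v)$, and $\psi$ does not decrease from parent to child. In a finite rooted forest, the branching vertices can be mapped injectively to leaves below them. Apply this to the primary marks and their ancestors. It shows that the sum of $\psi$ over all marks is at most twice the sum over primary marks.

For a primary mark $v$, the value $\psi(v)$ is at most the sum of $\mu\psi$ over her residual set. The single changes in phase $t$ therefore cost at most
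\[
2\sum_{r\ge1}\frac{\sqrt{t/r}}{\max(r,t^*)}\le8\sqrt{t/t^*}.
\]
Summing over the phases gives at most $12\sum_{j\ge0}2^{-j/2}<41$.
\end{IEEEproof}

\subsection{Two Votes in a Prescribed Order}

An agent who sees two votes can serve as a logic gate, so part of the team can add up the evidence of another part. The difficulty is that few gates remain after the last voters, who may be the best informed. We handle this by lowering the precision as the end approaches.

\begin{theorem}
\label{thm:two}
For every team and every order, there is a threshold strategy with exponent at least $cB-1$ in which each agent sees at most two earlier votes.
\end{theorem}

\begin{IEEEproof}
Assume $B\ge1$. Let $K=2^{j_0}\ge4$ be an absolute constant chosen below. If the agents of rank below $K$ carry at least $B/4$, let the best of them decide alone. Assume that they do not.

\emph{Segment $j$} consists of the ranks in $[2^j,2^{j+1})$. From each segment $j\ge j_0$, discard the agents with $B_n<4^{-j}B/8$. These carry at most $B/4$ in total. Keep the segments $j\ge j_0$ of the more informative parity. In each, use the best $2^j/K$ undiscarded agents as \emph{sensors}, or all of them if there are fewer. The set $A$ of sensors has $B(A)\ge B/(4K)$. Each sensor votes $X_n$.

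Let $\beta\in(B/2,B]$ be a power of two, and put $u_j=4^{-j}\beta/64$ and $R_j=2^{j+5}\beta$. For a sensor of segment $j$, the ratio $w_n/u_j$ is a power of two between $1$ and $2^{2j+9}$. Start a running value at $0$. For each kept segment $j$, in voting order:
\begin{enumerate}
\item round the value down to a multiple of $u_j$;
\item clip it to $[-R_j,R_j]$;
\item add $\sum w_nX_n$ over the sensors of the segment, and subtract the constant $\sum w_nm_n$ rounded to a multiple of $u_j$.
\end{enumerate}

The total rounding error is at most $2\sum_{j\ge j_0}u_j\le B/(64K)$. The additions and roundings from segment $j$ onward have total magnitude at most $2^{j+1}\cdot4B+B<R_j$. Consequently, clipping never changes the final sign. By~\eqref{eq:score}, deciding according to that sign gives $P_E\le2e^{-B/(64K)}$.

The update for segment $j$ involves integers with $O(j)$ binary digits, in units of $u_j$ or $u_{j+2}$. A full adder replaces three bits of equal weight by two bits with the same weighted sum. At most $2^j/K$ adders therefore reduce the sensor votes to at most two bits of each weight. The rest of the update takes $O(j)$ gates with two inputs. The implied constants do not depend on $K$.

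Assign these gates to agents of segment $j-1$, which has $2^{j-1}$ members and no sensors. Pair each sensor and each gate with a later agent of that segment who votes the opposite. This uses $O(2^j/K+j)$ agents, and they fit for all $j\ge j_0$ once $K$ is large enough. The agent of rank $1$ votes $1$ if the final value is nonnegative, which she reads from its sign bit. The remaining agents split evenly, so her vote is the team decision.
\end{IEEEproof}

\subsection{One Vote in a Chosen Order}

If the order is free, an expert can be followed by agents who repeat her vote. This is too wasteful for agents who only rarely have anything to report. We let such agents share their followers.

\begin{theorem}
\label{thm:tandem}
For every team, there are an order and a threshold strategy with exponent at least $cB-1$ in which each agent sees only her immediate predecessor.
\end{theorem}

\begin{IEEEproof}
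We may assume $B\ge1024$. We may also assume that every $B_n\le B/1024$, since otherwise one agent can decide alone.

\emph{Case 1: the agents with $B_n\ge1$ carry at least $B/2$.} Those among them with $B_n\ge B/(4N)$ carry at least $B/4$. Choose a subset $A$ of these with $B/1024\le B(A)\le B/512$. Let $u\in(B/(64N),B/(32N)]$ be a power of two. For $n\in A$, the number $\ell_n=w_n/u$ is a positive integer, and $\ell_n\le256NB_n/B$. Hence $\sum_A\ell_n\le N/2$.

Let each $n\in A$ vote $X_n$, followed by $\ell_n-1$ agents outside $A$ who copy their predecessors. With padding, the team carries out the test $Z_A\ge0$. Now apply~\eqref{eq:score}.

\emph{Case 2: the agents with $0<B_n<1$ carry at least $B/2$.} By the symmetry between $0$ and $1$, assume that those with $a_n+b_n\le1$ carry at least $B/4$. For these agents, put
\[
\Delta_n=b_n-a_n,\quad\omega_n=\Delta_n/b_n,\quad J_n=b_n\omega_n^2.
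\]
Then
\[
\frac{B_n}2\le1-e^{-B_n}
\le\frac12\Bigl(\frac{\Delta_n^2}{b_n}+\frac{\Delta_n^2}{1-a_n}\Bigr)\le J_n,
\]
so $G=\sum J_n\ge B/8\ge128$. Let $u=\sqrt{G/(2N)}$, and note that $1/u\le\sqrt N/8$. Discard the agents with $\omega_n<u$. This removes at most $G/2$ from $\sum J_n$.

For $\ell=1,2,4,\ldots$, let class $\ell$ consist of the agents with $\ell u\le\omega_n<2\ell u$. A nonempty class has $\ell u\le1$. Divide each class greedily into groups, closing a group when it has $\ell$ members or when $\sum b_n\ge1/2$. At most one group in each class is left unclosed.

Turn each group into a \emph{chain}. Its first member votes $X_n$. Each later member votes $1$ if $X_n=1$ or her predecessor voted $1$. They are followed by $\ell$ places for agents who copy their predecessors. A chain has length at most $2\ell\le N/4$. Write $J$ for the sum of $J_n$ over its group.

The chains whose groups have $\ell$ members have total length at most $2N$. A group with $\sum b_n\ge1/2$ has $J\ge\ell u^2/2$, so its chain has length at most $8NJ/G$. The unclosed groups contribute at most $4/u\le N$. Thus all chains together have length at most $11N$. They can be packed greedily into at most $45$ collections, each of length at most $N/2$. In one collection, the sum $J^*$ of the values $J$ is at least $G/90$. Use this collection, and fill its copying places with agents outside its groups.

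For one chain, the probability that a copier votes $1$ is larger under $H=1$ than under $H=0$ by
\[
\sum_n\Delta_n\prod_{i<n}(1-b_i)\prod_{i>n}(1-a_i)\ge\frac14\sum_n\Delta_n.
\]
Indeed, the members other than the last have $\sum b_i<1/2$, and the last has $a_i\le1/2$. Every other vote in the chain is also at least as likely to be $1$ under $H=1$. Let $V$ be $u$ times the number of ones in the chain. Then $0\le V\le2$, and
\[
\E_1V-\E_0V\ge\frac J8,\qquad
\E_hV^2\le4(\ell u)^2\sum b_n\le4J.
\]

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
\[
\E_he^{\pm\theta V}\le\exp(\pm\theta\,\E_hV+4\theta^2J)
\]
for $\theta=1/128$. The chains are independent given $H$. Use padding to compare $\sum V$ with the midpoint of its two conditional means. By Markov's inequality, each error probability is at most
\[
\exp(-\theta J^*/16+4\theta^2J^*)=e^{-J^*/4096}.
\]
As $J^*\ge B/720$, the theorem follows.
\end{IEEEproof}

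\begin{corollary}
\label{cor:table}
Under majority rule, the losses are those in Table~\ref{tab:main}. For fixed $\alpha>0$, the same holds for all $L$-out-of-$N$ rules with $\min(L,N-L+1)\ge\alpha N$, with constants depending only on $\alpha$.
\end{corollary}

\begin{IEEEproof}
Lemma~\ref{lem:bench} gives $E_{\rm p}+1\le2B+2$. Since $E\ge0$, the upper bounds on the loss follow from Theorems~\ref{thm:window}, \ref{thm:two} and~\ref{thm:tandem}.

Every loss is at least $1$. For the harmonic team, Theorem~\ref{thm:window} with $k=N-1$ and~\eqref{eq:harmonic} give $E_{\rm p}+1\ge cN\ln N$. Theorems~\ref{thm:windowlower} and~\ref{thm:forest} then give the other lower bounds. The order is irrelevant in secret voting.

For a general rule, let $M=\min(L,N-L+1)$. Any $2M-1$ consecutive agents decide by majority if $L-M$ of the others vote $1$ and the rest vote $0$. Some such interval carries at least $MB/(2N)\ge\alpha B/2$. Apply the constructions to that interval, or let its single agent decide if $M=1$. The impossibility results already hold for every $L$.
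\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary and Interpretation}

The gain observed in~\cite{RG} for small teams can grow without bound. Under majority rule, social learning can multiply the exponent by a factor of order $\log N$, and by no more, up to an additive constant. The logarithm counts the scales of weight that a team may need. A secret vote can always make use of one scale, and a window of $k$ votes can make use of about $k$ scales.

Order and visibility can substitute for each other. When the harmonic team speaks from weakest to strongest, showing each agent one vote improves the exponent of secret voting by at most a constant factor. When the same agents are suitably reordered, the predecessor's vote recovers a constant fraction of the fully public exponent.

\subsection{Limitations and Possible Extensions}

The results identify orders of growth. The constants are far from optimized, so the bounds say little about small committees. The strategies assume known distributions and full cooperation, and many agents in them ignore their own signals.

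The lower bounds use SNRs between $1$ and $N$. We have not shown that a window of $k\ge1$ votes suffers the same loss when all SNRs are bounded. Rules near unanimity also remain open. Under unanimity itself the loss is exactly $1$~\cite{RG}. It would be interesting to know whether, for threshold strategies, the loss of secret voting is always of order $\log(1+\min(L,N-L+1))$.

\end{document}
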